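\documentclass[runningheads]{llncs}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,tabularx}
\usepackage{algorithm,algpseudocode}

\newcommand{\K}{\mathcal{K}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Reg}{\operatorname{Reg}}
\newcommand{\clip}{\operatorname{clip}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\Ot}{\widetilde{O}}
\newcommand{\eps}{\varepsilon}

\begin{document}
\title{Adversarial Bandit Optimization Needs Convexity Only over Windows of Time}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Bandit Optimization with Convexity over Windows}
\institute{}
\maketitle

\begin{abstract}
We consider adversarial bandit optimization on the $d$-dimensional Euclidean ball with arbitrary bounded losses. The known $\mathrm{poly}(d)\sqrt T$ regret bounds for convex bandits need every loss to be convex, and perturbation models charge every round for its own non-convexity. We show that it suffices for sums of losses over windows of consecutive rounds to be nearly convex.

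Let $V$ be the largest total distance from Lipschitz convex functions of $\Ot(d^2)$ disjoint window sums. Let $C$ be a known budget for further perturbations, chosen after the action. Without knowing $V$, our algorithm has expected regret $\Ot(d^{3/2}\sqrt T+dV+dC)$ against an adaptive adversary. The first term is the best rate known for exactly convex losses, and the coefficient of $V$ is optimal up to logarithms. In particular, $\sqrt T$ regret is attainable when every loss is far from convex, provided that the deviations cancel over time.

Windows cannot be replaced by prefixes. Even if every prefix sum is exactly convex, regret can be linear up to horizons exponential in $d$.

\keywords{Bandit optimization \and Non-convex losses \and Cancelling perturbations \and Online Newton step}
\end{abstract}

\section{Introduction}

In bandit convex optimization, a player picks a point in each of $T$ rounds, sees the loss of that point only, and competes with the best fixed point. Twenty years of work have lowered the regret from order $T^{3/4}$ \cite{fkm} to $\Ot(d^{3/2}\sqrt T)$ \cite{bjlr,hezhang}. Without structure, sublinear regret requires a horizon exponential in $d$. It is therefore important to know how much convexity is really needed.

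Cheng, Hatano and Takimoto \cite{cht} approach this question through a global budget. Their losses have the form $f_t=h_t+\sigma_t$, with $h_t$ convex and smooth and $\sum_t\sup_x|\sigma_t(x)|\le C$. They prove regret $\Ot((d+\sqrt{dC})T^{2/3})$, and they ask for better parameter dependence and for broader classes of losses.

A budget of this kind charges each round separately. Suppose that the environment cycles through a few non-convex losses whose sum is convex, or that a seasonal disturbance averages to zero. Then $C$ is of order $T$ and any bound in terms of $C$ is vacuous, although the benchmark is essentially the minimum of a convex function. The natural quantity in these examples is the distance from convexity of $\sum_{t\in I}f_t$ over windows $I$ of consecutive rounds.

It is not clear that this quantity controls the regret. A low-regret player moves its sampling distribution in every round. A disturbance can oscillate in step with that motion, so that it cancels at each fixed point but not along the player's path. Holding the distribution fixed for blocks of $\tau$ rounds removes this effect at a price. If each block is within $S$ of convex, even an ideal bound for per-round perturbations gives $\sqrt{\tau T}+ST/\tau$, which is at best of order $S^{1/3}T^{2/3}$.

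We show that the dependence on $S$ can be made additive. Our algorithm freezes its Gaussian sampling distribution during epochs of adaptive length. Within an epoch, it imitates a moving mean by multiplying the density by an affine function. The expected loss is then affine in the parameter being learned, whatever the shape of the losses. Convexity is used only once per epoch. Moreover, $\Ot(d^2)$ epochs are enough to make the regret negative, at which point the algorithm restarts.

This paper makes the following contributions.
\begin{itemize}
\item We bound the regret for \emph{arbitrary} bounded losses by $\Ot(d^{3/2}\sqrt T+dV+dC)$, where $V$ measures the non-convexity of $\Ot(d^2)$ window sums and need not be known (Theorem~\ref{thm:main}). The model of \cite{cht} is the case $V=0$.
\item We deduce that perturbations with partial sums bounded by $S$ add only $\Ot(d^3S)$ to the regret, however large their total magnitude is (Corollary~\ref{cor:signed}).
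\item We show that convexity of all prefix sums does not suffice, and that the factor $d$ in front of $V$ is needed (Theorem~\ref{thm:lower}).
\end{itemize}

\section{Related Work}

\paragraph{Convex losses.}
One-point gradient methods have regret of order $T^{3/4}$ \cite{fkm}, or $T^{2/3}$ under smoothness \cite{saha}. Bubeck, Eldan and Lee \cite{kernel} obtained $\mathrm{poly}(d)\sqrt T$ in polynomial time, using a focus region and restarts at negative regret. The dependence on $d$ was improved in \cite{lattimore,fokkema}. The current rate, $\Ot(d^{3/2}\sqrt T)$, is due to Bakhtiari, Jamieson, Lattimore and Ratliff \cite{bjlr}; see also \cite{mt0}. He and Zhang \cite{hezhang} reach it without projections, restarting when a score of the current mean is large. These results cover general convex bodies and non-Lipschitz losses, whereas we keep the ball and the Lipschitz condition of \cite{cht}. For noisy Lipschitz losses on the ball, Rajaraman and Han \cite{rh} prove a lower bound of order $d^{4/3}\sqrt T$.

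\paragraph{Perturbed losses.}
Linear losses with a budget of perturbations are treated in \cite{chtlin} and by Di and Gu \cite{digu}, who obtain $\Ot(d\sqrt T+dC)$. When perturbations follow the action, such a bound needs the budget to be known \cite{hzzg}. Minimization of a single approximately convex function is studied in \cite{belloni,risteski}.

\paragraph{Non-convex terms with a convex sum.}
Garber, Korcia and Levy \cite{garber} and Sherman, Koren and Mansour \cite{sherman} allow non-convex losses with a convex average. They assume gradient feedback and a random order. We know of no earlier $\mathrm{poly}(d)\sqrt T$ bound for bandit feedback and an adversarial order in which only aggregated losses are nearly convex.

\begin{table}[t]
\centering
\caption{Regret with one-point feedback, up to logarithmic factors.}
\small
\begin{tabularx}{\linewidth}{|X|l|}
\hline
\textbf{Assumption} & \textbf{Regret}\\ \hline
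Every loss convex and Lipschitz \cite{fkm} & $\sqrt d\,T^{3/4}$\\ \hline
Every loss convex \cite{bjlr,hezhang} & $d^{3/2}\sqrt T$\\ \hline
Convex and smooth, per-round perturbations \cite{cht} & $(d+\sqrt{dC})\,T^{2/3}$\\ \hline
Window sums nearly convex (Theorem~\ref{thm:main}) & $d^{3/2}\sqrt T+dV+dC$\\ \hline
Prefix sums convex (Theorem~\ref{thm:lower}) & $\Omega(T)$ for $T\le e^{cd}$\\ \hline
\end{tabularx}
\end{table}

\section{Preliminaries}

\subsection{Notation}
The symbol $\|\cdot\|$ denotes the Euclidean norm or the operator norm, and $\|x\|_P^2=x^\top Px$. The action set is $\K=\{x\in\R^d:\|x\|\le1\}$. We put $s_+=\max\{s,0\}$ and $\clip(s)=\max\{-\frac12,\min\{\frac12,s\}\}$. The vector $G$ is standard Gaussian in $\R^d$, and $\E_G$ averages over $G$ alone.

Throughout, $T\ge2$ and $A$ is a sufficiently large absolute constant. The letter $c$ stands for absolute constants that do not depend on $A$. We fix
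\begin{equation}\label{eq:param}
\begin{gathered}
L=A\ln T,\qquad R=dL^2,\qquad \lambda=\frac1{R\sqrt L},\\
p=\Big(\frac R{64}\Big)^2,\qquad \Lambda=RL^{3/2},\qquad N=\lceil LR^2\rceil .
\end{gathered}
\end{equation}

\subsection{Problem Setting}
Round $t$ proceeds as follows.
\begin{enumerate}
\item Knowing all earlier rounds, the adversary commits to an arbitrary measurable function $h_t:\K\to[-1,1]$.
\item The player draws $x_t\in\K$.
\item The adversary sees $x_t$ and chooses $\sigma_t$ such that $f_t=h_t+\sigma_t$ takes values in $[-1,1]$. These choices must satisfy $\sum_t\sup_x|\sigma_t(x)|\le C$.
\item The player suffers $f_t(x_t)$ and learns nothing else.
\end{enumerate}
The player knows $d$, $T$ and $C$. Its regret is
\[
\Reg_T=\sum_{t=1}^Tf_t(x_t)-\inf_{u\in\K}\sum_{t=1}^Tf_t(u).
\]
If each $h_t$ is convex and $1$-Lipschitz, this is a normalized form of the model of \cite{cht}, without its smoothness and obliviousness assumptions.

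\subsection{Non-convexity over Windows}
\begin{definition}
A \emph{window} is a set $I\subseteq\{1,\dots,T\}$ of consecutive rounds. Its \emph{defect} is
\[
\delta(I)=\min\Big\{\sup_{x\in\K}\Big|\sum_{t\in I}h_t(x)-\psi(x)\Big|:\ \psi\text{ is convex and $|I|$-Lipschitz on }\K\Big\}.
\]
Let $V_n$ be the maximum of $\sum_k\delta(I_k)$ over families of at most $n$ disjoint windows.
\end{definition}
The minimum is attained by the Arzel\`a--Ascoli theorem. Taking $\psi=0$ shows that $\delta(I)\le|I|$. Adding approximants shows that $\delta(I)\le\sum_{t\in I}\delta(\{t\})$. Hence
\[
V_n\le\min\Big\{nV_1,\ \sum_t\delta(\{t\}),\ T\Big\}.
\]
So $V_n$ never exceeds the best per-round budget, and it can stay bounded while that budget grows linearly in $T$.

\subsection{Lifting a Loss}
Gaussian samples can leave $\K$, so we use a capped form of the radial extension in \cite{fokkema}. Let $\pi(x)=\max\{1,\|x\|\}$ and $\bar\pi(x)=\min\{\pi(x),20\}$. For $f:\K\to[-1,1]$ and $x\in\R^d$, define
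\[
f^\uparrow(x)=\bar\pi(x)\,f\big(x/\pi(x)\big)+2\big(\bar\pi(x)-1\big).
\]
One value of $f$ determines $f^\uparrow(x)$. Moreover, $|f^\uparrow|\le60$ and $f^\uparrow(x)\ge f(x/\pi(x))$.

\section{Main Results}

We first recall the method on which we build, then describe our algorithms and state the theorems.

\subsection{Smooth ONS}
Smooth ONS \cite{bjlr} samples from a Gaussian with mean $\mu$ and inverse covariance $P$. From one loss value it estimates the gradient and the Hessian of the smoothed loss. It then takes an online Newton step with the Hessian damped by a factor $\lambda$. The resulting quadratic models are reliable within a distance of about $R$ from the past means. If the mean travels that far, the regret so far is negative and the method restarts. Both the updates and the use of convexity take place in every round.

\subsection{Frozen and Tilted ONS}
Algorithm~\ref{alg:base} divides time into \emph{phases}, and phases into \emph{epochs}. It takes one Newton step per epoch. Its input $v$ is a guess of $V_N$. It accepts feedback with an importance weight $\omega_t\le w$, so that several copies can run together. When $V_N$ is known, one copy with $\omega_t=w=1$ is enough.

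\begin{algorithm}[t]
\caption{Frozen and Tilted Online Newton Step, FT-ONS$(w,v)$}\label{alg:base}
\begin{algorithmic}[1]
\Require $w,v\ge1$. Set $\Gamma=w(\sqrt{dT}+C)+v$ and $\eta=R^2/(\Lambda\Gamma)$.
\State Start a phase: $\mu=0$, $P=pI$, $S=0$, $\Phi(x)=\frac p2\|x\|^2$.
\State Start an epoch: $a=0\in\R^d$, $M=0\in\R^{d\times d}$.
\For{each round $t$}
\State Set $\nu=-4a$ and draw $G$.
\State Set $Z_t=G$ with probability $\frac12(1+\clip\ip\nu G)$, and $Z_t=-G$ otherwise.
\State Set $X_t=\mu+P^{-1/2}Z_t$ and propose $y_t=X_t/\pi(X_t)$.
\State Receive $\omega_t\in[0,w]$, and receive $f_t(y_t)$ if $\omega_t>0$.
\State $Y_t=\omega_tf_t^\uparrow(X_t)\big/(1+\clip\ip\nu{Z_t})$.
\State $a\gets a+\eta Y_tZ_t$,\quad $M\gets M+\eta\lambda Y_t(Z_tZ_t^\top-I)$.
\If{$\|M\|>1/2$} start a new phase and a new epoch. \Comment{safeguard}
\ElsIf{$\|a\|\ge1/(4\sqrt L)$ or $\|M\|\ge1/4$}
\State $S\gets S+\|a\|^2$,\quad $\Phi(x)\gets\Phi(x)+\frac12(x-\mu)^\top P^{1/2}MP^{1/2}(x-\mu)$.
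\State $\mu\gets\mu-P^{-1/2}(I+M)^{-1}a$, and then $P\gets P^{1/2}(I+M)P^{1/2}$.
\State If $S+\Phi(\mu)\ge8p$, start a new phase. \Comment{restart}
\State Start a new epoch.
\EndIf
\EndFor
\end{algorithmic}
\end{algorithm}

\paragraph{Difference from Smooth ONS.}
The estimators and the damped Newton step come from \cite{bjlr}. Restarting on a score in place of projecting is in the spirit of \cite{hezhang}. The new elements are the epochs and the tilt $\nu$.

Since $\clip$ is odd, $Z_t$ has density $1+\clip\ip\nu z$ with respect to the standard Gaussian. The weight in $Y_t$ undoes this tilt. All estimates in an epoch therefore refer to the same Gaussian, and they depend in the mean only on the sum of the losses over the epoch.

Postponing the Newton step costs at most $\|a\|^2/\eta$ per epoch. The tilt earns about $2\|a\|^2/\eta$, by an identity that holds for arbitrary losses. The surplus is recorded in $S$ and pays for a restart after $\Ot(d^2)$ epochs.

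\medskip
Algorithm~\ref{alg:master} removes the need to know $V_N$. It follows the corralling technique of \cite{corral}, with explicit bonuses as in \cite{foster}. It applies here because importance weights amplify the noise but not the defects.

\begin{algorithm}[t]
\caption{Adapting to unknown non-convexity}\label{alg:master}
\begin{algorithmic}[1]
\State Set $m=\lceil\log_2T\rceil$, $\Delta=\Lambda(\sqrt{dT}+C)$ and $Q=\{q\in[1/T,1]^m:\sum_iq_i=1\}$.
\State Let $q_1$ be uniform, and set $w_1=\dots=w_m=0$.
\For{$t=1,\dots,T$}
\For{$i=1,\dots,m$}
\State Set $b_{t,i}=0$.
\If{$1/q_{t,i}>w_i$}
\State Set $w_i=2/q_{t,i}$ and $b_{t,i}=\Delta w_i$.
\State Replace copy $i$ by a fresh run of FT-ONS$(w_i,2^i)$.
\EndIf
\EndFor
\State Each copy proposes a point. Draw $i_t\sim q_t$ independently and play its point.
\State Give copy $i$ the weight $\omega_{t,i}=\mathbf 1\{i=i_t\}/q_{t,i}$. Set $\ell_{t,i}=\omega_{t,i}f_t(x_t)-b_{t,i}$.
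\State $q_{t+1}=\arg\min_{q\in Q}\ \ip q{\ell_t}+6\Delta\sum_i\big(\frac{q_i}{q_{t,i}}-1-\ln\frac{q_i}{q_{t,i}}\big)$.
\EndFor
\end{algorithmic}
\end{algorithm}

\subsection{Regret Bounds}

\begin{theorem}\label{thm:main}
Let $N=O(d^2\ln^5T)$ be as in \eqref{eq:param}. Against every adversary, Algorithm~\ref{alg:master} satisfies
\[
\E\Reg_T=O\Big(\big(d^{3/2}\sqrt T+d\,\E V_N+dC\big)\ln^6T\Big),
\]
where the implied constant is absolute.
\end{theorem}

\begin{corollary}\label{cor:signed}
Suppose that one of the following holds on every play.
\begin{enumerate}
\item[(a)] There are convex $1$-Lipschitz functions $\psi_t$ such that, for all $t$ and $x$,
\[
\Big|\sum_{s\le t}\big(h_s(x)-\psi_s(x)\big)\Big|\le S.
\]
\item[(b)] Each $h_t$ is $1$-Lipschitz, and the rounds split into consecutive blocks of length at most $S$ on each of which the sum of the $h_t$ is convex.
\end{enumerate}
Then $\E\Reg_T=\Ot(d^{3/2}\sqrt T+d^3S+dC)$. The player need not know $S$ or the blocks.
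\end{corollary}
\begin{proof}
In (a), a window sum is the difference of two prefix sums. In (b), a window consists of whole blocks and at most $2S$ other rounds. In both cases $V_1\le2S$, so $V_N\le2NS$. \qed
\end{proof}

\begin{theorem}\label{thm:lower}
For every player there are oblivious loss sequences, with $C=0$, as follows.
\begin{enumerate}
\item[(a)] If $T\ge3$ and $d\ge400\ln(2T)+2$, there are $1$-Lipschitz losses such that $\sum_{s\le t}h_s$ is convex for every $t$, and $\E\Reg_T\ge T/100$.
\item[(b)] If $d\ge16\ln T$ and $0\le v\le12T(\ln T/d)^2$, there are losses with $V_N\le v$ and $\E\Reg_T\ge dv/(32\ln T)$.
\end{enumerate}
\end{theorem}
Part (a) shows that windows starting at later times cannot be ignored. Part (b) is known in essence \cite{risteski}. We include a short proof based on the hidden-minimizer quadratic of \cite{bls}.

\section{Technical Lemmas and Proofs of the Theorems}

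If $T<R^2$, then $\Reg_T\le2T\le2R\sqrt T$ and Theorem~\ref{thm:main} is trivial. Until Section~\ref{sec:lower} we assume $T\ge R^2$, so that $dL\le T$ and $p\le T$.

\subsection{Useful Lemmas}
The four lemmas below are proved in the appendix.

\begin{lemma}\label{lem:lift}
For every window $I$ there is a convex, $5|I|$-Lipschitz function $e:\R^d\to\R$ with $|e-\sum_{t\in I}h_t|\le\delta(I)$ on $\K$ and the following property. If $\|\mu\|\le16$, $P\succeq\frac p2I$ and $X=\mu+P^{-1/2}G$, then
\[
\Big(\E_G\Big[e(X)-\sum_{t\in I}h_t^\uparrow(X)\Big]^2\Big)^{1/2}\le20\,\delta(I)+\frac{|I|}T .
\]
\end{lemma}

The next lemma is a variant of the regret switching lemma of \cite{bjlr}. It provides a family of affine minorants of a convex function, indexed by a short vector $b$.

\begin{lemma}\label{lem:minorant}
Let $e$ be convex and $B$-Lipschitz on $\R^d$, let $P\succ0$, and let $X=\mu+P^{-1/2}G$. Put
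\[
s=\E_Ge(X),\qquad g=\E_G[e(X)G],\qquad H=\E_G[e(X)(GG^\top-I)].
\]
Then $H\succeq0$ and $\|P^{1/2}HP^{1/2}\|\le B\|P\|^{1/2}$. For all $u\in\R^d$ and $\|b\|\le L^{-1/2}$,
\[
e(u)\ge s-\tfrac32\tr H+\ip{g+Hb}{P^{1/2}(u-\mu)}-B\|u-\mu\|\exp(-L/8).
\]
\end{lemma}

We call a quantity \emph{predictable} if it is determined before the player's random draws in round $t$. Thus $h_t$ and $q_t$ are predictable. A \emph{run} of FT-ONS$(w,v)$ occupies a window $\mathcal T$ whose first and last rounds are stopping times. We condition on the past at its start. We require that $\omega_t\in[0,w]$ has mean $1$ given the past, $h_t$ and $Z_t$, and that $y_t$ is played whenever $\omega_t>0$. The runs inside Algorithm~\ref{alg:master} have these properties.

\begin{lemma}\label{lem:conc}
Consider a run. Let $\kappa_t:\R^d\to\R$ be predictable functions, equal to zero for $t\notin\mathcal T$, with $|\kappa_t(z)|\le R(1+\ip z{b_t}^2)$ for predictable vectors $\|b_t\|\le1$. Fix $t_0\le t_1$. With probability at least $1-3\exp(-dL)$,
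\[
\Big|\sum_{t=t_0}^{t_1}\Big(Y_t\kappa_t(Z_t)-\E_G\big[h_t^\uparrow(\mu+P^{-1/2}G)\,\kappa_t(G)\big]\Big)\Big|\le cRLw(\sqrt{dT}+C),
\]
where $\mu$ and $P$ are the values in force in round $t$.
\end{lemma}

\begin{lemma}\label{lem:barrier}
In Algorithm~\ref{alg:master}, if $|q_{t,i}\ell_{t,i}|\le3\Delta$ for all $t$ and $i$, then for every $q\in Q$,
\[
\sum_t\ip{q_t-q}{\ell_t}\le6\Delta m\ln T+\frac1{6\Delta}\sum_{t,i}(q_{t,i}\ell_{t,i})^2 .
\]
\end{lemma}

\subsection{Analysis of One Run}

\begin{proposition}\label{prop:run}
For a run of \textup{FT-ONS}$(w,v)$, the following holds with probability at least $1-T^{-3}$. If $V_N\le v$, then for all $u\in\K$,
\[
\sum_{t\in\mathcal T}\omega_tf_t(y_t)-\sum_{t\in\mathcal T}h_t(u)\le\Lambda\Gamma .
\]
\end{proposition}

\begin{proof}
We show that a phase ending in a restart contributes a negative amount to the left side, and that an unfinished phase contributes at most $R^2/\eta=\Lambda\Gamma$.

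\medskip\noindent\textbf{Step 1: a good event.}
Take a $T^{-3}$-net of the ball of radius $64$, with at most $(cT^3)^d$ points. For a net point $x$, let $z=P^{1/2}(x-\mu)$, with the values in force in round $t$. Consider the three kernels
\begin{equation}\label{eq:kernels}
\kappa_t(G)=R,\qquad \kappa_t(G)=\ip Gz,\qquad \kappa_t(G)=\lambda\big(\ip Gz^2-\|z\|^2\big).
\end{equation}
Replace the last two by zero in rounds with $\|z\|>2R$. Lemma~\ref{lem:conc} then applies to all three.

Let $\mathcal G$ be the event that its conclusion holds for all these kernels and all $t_0\le t_1$, and that in every round
\[
\|Z_t\|^2\le dL,\qquad |\ip\nu{Z_t}|\le\tfrac12 .
\]
We have $Z_t=\pm G$, and the epoch rule gives $\|\nu\|\le L^{-1/2}$. So these two inequalities fail with probability at most $2\exp(-L/4)$ and $2\exp(-L/8)$, respectively. A union bound gives $\Pr(\mathcal G)\ge1-T^{-3}$ for large $A$. From now on, assume $\mathcal G$ and $V_N\le v$. The rest of the proof is deterministic.

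We have $|Y_t|\le120w$ and $\eta\le R/(L^{3/2}w\sqrt{dT})\le1$. Hence
\begin{equation}\label{eq:increments}
\|\eta Y_tZ_t\|\le\frac{120R}{L\sqrt T}\le\frac{120}L,\qquad
\|\eta\lambda Y_t(Z_tZ_t^\top-I)\|\le\frac{120}L .
\end{equation}
Thus $\|a\|\le\frac12$ and $\|M\|\le\frac12$ at all times, and the safeguard is never used.

\medskip\noindent\textbf{Step 2: notation for a phase.}
Fix a phase with epochs $I_1,\dots,I_n$. If the end of the run cuts the last epoch short, we perform its update anyway for the analysis. Let $\mu_k,P_k$ be the values during $I_k$, and let $a_k,M_k$ be the values at its end. Put
\[
z_k(x)=P_k^{1/2}(x-\mu_k),\qquad S_k=\sum_{j\le k}\|a_j\|^2,
\]
and define
\[
\Phi_k(x)=\frac p2\|x\|^2+\frac12\sum_{j\le k}z_j(x)^\top M_jz_j(x),\qquad
J_k(x)=\Phi_k(x)+\sum_{j\le k}\ip{a_j}{z_j(x)} .
\]
Both quadratics have Hessian $P_{k+1}$, and $\frac12P_k\preceq P_{k+1}\preceq\frac32P_k$.

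Suppose that $\mu_k$ minimizes $J_{k-1}$, as it does for $k=1$. Then
\[
J_k=\min J_{k-1}+\ip{a_k}{z_k}+\tfrac12z_k^\top(I+M_k)z_k .
\]
The minimum is at $z_k=-(I+M_k)^{-1}a_k$, which is the point $\mu_{k+1}$. By induction,
\begin{equation}\label{eq:ftrl}
\min J_k=J_k(\mu_{k+1})\ge-S_k,\qquad \|z_k(\mu_{k+1})\|\le1 .
\end{equation}

Let $e_k$ be the convex function given by Lemma~\ref{lem:lift} for $I_k$. Let $s_k,g_k,H_k$ be the quantities of Lemma~\ref{lem:minorant} for $e_k,\mu_k,P_k$. Set
\[
\bar a_k=\eta g_k,\qquad \bar M_k=\eta\lambda H_k\succeq0 .
\]
Define $\bar\Phi_k$ and $\bar J_k$ like $\Phi_k$ and $J_k$, with $\bar a_j,\bar M_j$ in place of $a_j,M_j$. Let $\bar P_{k+1}$ be their common Hessian, so $\bar P_1=pI$. The functions $\bar\Phi_k$ are nonnegative. Both $\bar\Phi_k$ and $\bar P_k$ are nondecreasing in $k$.

\medskip\noindent\textbf{Step 3: invariants.}
Let $\eps=c_0/\sqrt L$, where $c_0\ge1$ is an absolute constant fixed in \eqref{eq:error} below. By taking $A$ large, we make $\eps$ as small as we need. We prove by induction that, for $k=1,\dots,n$,
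\begin{enumerate}
\item[(i)] $(1-128\eps)P_k\preceq\bar P_k\preceq(1+128\eps)P_k$ and $\|\bar P_k\|\le100T^2$;
\item[(ii)] $\bar\Phi_{k-1}(\mu_k)\le16p$, and $\|z_j(\mu_k)\|\le R/4$ for all $j\le k$;
\item[(iii)] $k\le N$.
\end{enumerate}
These are clear for $k=1$. Assume them up to index $k$. Then, for $j\le k$,
\[
\|\mu_j\|\le16,\qquad \tfrac p2I\preceq P_j\preceq200T^2I,\qquad P_j\preceq4P_k .
\]
Define the focus region $F_k=\{x:\|z_j(x)\|\le R\text{ for all }j\le k\}$. It lies in the ball of radius $64$. By (ii) and $P_j\preceq4P_k$, it contains the ellipsoid $\{x:\|z_k(x)\|\le R/4\}$. In particular, it contains $\mu_{k+1}$.

\smallskip\noindent\emph{Estimation error.}
We claim that, for all $x\in F_k$,
\begin{equation}\label{eq:error}
|J_k(x)-\bar J_k(x)|,\quad |\Phi_k(x)-\bar\Phi_k(x)|,\quad
\eta\Big|\sum_{j\le k}\Big(\sum_{t\in I_j}Y_t-s_j\Big)\Big|\ \le\ \eps R^2 .
\end{equation}
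Each difference is a combination, with coefficients of size at most $\eta$, of at most two sums
\begin{equation}\label{eq:sum}
\sum_{j\le k}\Big(\sum_{t\in I_j}Y_t\kappa_j(Z_t)-\E_G\big[e_j(\mu_j+P_j^{-1/2}G)\kappa_j(G)\big]\Big).
\end{equation}
Here $\kappa_j$ is one of the kernels \eqref{eq:kernels} with $z=z_j(x)$. We bound \eqref{eq:sum} in two stages.

First replace $e_j$ by $\sum_{t\in I_j}h_t^\uparrow$. The kernel and the Gaussian are constant during the epoch, and $(\E_G\kappa_j(G)^2)^{1/2}\le R$. By Lemma~\ref{lem:lift} and Cauchy--Schwarz, the replacement changes \eqref{eq:sum} by at most
\[
R\sum_{j\le k}\big(20\,\delta(I_j)+|I_j|/T\big)\le R(20v+1).
\]
This uses $k\le N$.

Next move $x$ to the nearest net point. Each $z_j(x)$ moves by at most $15T^{-2}$, so its norm stays below $2R$. On that range the kernels are $(1+\|G\|^2)$-Lipschitz in $z$. Hence the sum changes by at most $cw$. What remains is at most $cRLw(\sqrt{dT}+C)$, by $\mathcal G$.

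Altogether, \eqref{eq:sum} is at most $cRL\Gamma$ in absolute value. Since $\eta RL\Gamma=R^2/\sqrt L$, the claim \eqref{eq:error} holds with an absolute constant $c_0$.

\smallskip\noindent\emph{The Hessians.}
Take $y$ with $\|y\|_{P_k}=R/4$. The second difference of $\Phi_k-\bar\Phi_k$ at the points $\mu_k-y,\mu_k,\mu_k+y\in F_k$ gives
\begin{equation}\label{eq:hess}
|y^\top(P_{k+1}-\bar P_{k+1})y|\le4\eps R^2=64\eps\|y\|_{P_k}^2 .
\end{equation}
As $P_k\preceq2P_{k+1}$, this proves the first part of (i) for $k+1$. By Lemma~\ref{lem:minorant} and $\eta\lambda\le1$,
\[
\|\bar P_{k+1}\|\le p+\sum_{j\le k}5|I_j|\,\|P_j\|^{1/2}\le T+5\sqrt{200}\,T^2\le100T^2 .
\]
So (i) holds for $k+1$, even when $k=n$.

For $j\le k$ we have $\bar P_{j+1}\preceq3P_j$. The inequality $1-1/s\le\ln s$, applied to eigenvalues, gives
\[
\tr\bar M_j=\tr\big((\bar P_{j+1}-\bar P_j)P_j^{-1}\big)\le3\tr\big(I-\bar P_j\bar P_{j+1}^{-1}\big)\le3\ln\frac{\det\bar P_{j+1}}{\det\bar P_j}.
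\]
Therefore
\begin{equation}\label{eq:trace}
\sum_{j\le k}\tr\bar M_j\le3d\ln(100T^2/p)\le dL .
\end{equation}

\smallskip\noindent\emph{The means.}
Now let $k<n$. The restart test failed, so $S_k+\Phi_k(\mu_{k+1})<8p$. By \eqref{eq:error},
\[
S_k+\bar\Phi_k(\mu_{k+1})\le16p ,
\]
and both terms are nonnegative. Fix $j\le k$. The nonnegative quadratic $\bar\Phi_{j-1}$ has Hessian $\bar P_j$. It is at most $16p$ at $\mu_j$ by (ii), and at $\mu_{k+1}$ by monotonicity. Its second difference about the midpoint gives
\[
\tfrac14\|\mu_{k+1}-\mu_j\|_{\bar P_j}^2\le\bar\Phi_{j-1}(\mu_{k+1})+\bar\Phi_{j-1}(\mu_j)\le32p .
\]
Thus $\|z_j(\mu_{k+1})\|^2\le256p=R^2/16$, which proves (ii) for $k+1$.

\smallskip\noindent\emph{The number of epochs.}
Each epoch $j\le k$ ended with $\|a_j\|^2\ge1/(16L)$ or with $\|M_j\|\ge\frac14$. Since $S_k\le16p$, at most $256pL=LR^2/16$ epochs are of the first kind. By \eqref{eq:hess} and (i), we have $\|M_j-\bar M_j\|\le192\eps\le\frac18$. So an epoch of the second kind has $\tr\bar M_j\ge\frac18$, and by \eqref{eq:trace} there are at most $8dL$ of them. Hence
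\[
k+1\le LR^2/16+8dL+1\le N .
\]
The induction is complete, and \eqref{eq:error} and \eqref{eq:trace} hold with $k=n$.

\medskip\noindent\textbf{Step 4: the player's loss.}
Let $a$ and $a'$ be the values of the accumulator before and after round $t$. No clipping occurs on $\mathcal G$, and $\nu=-4a$. Therefore
\begin{align*}
\eta\,\omega_tf_t(y_t)\le\eta\,\omega_tf_t^\uparrow(X_t)&=\eta Y_t\big(1+\ip\nu{Z_t}\big)=\eta Y_t-4\ip a{a'-a}\\
&=\eta Y_t-2\|a'\|^2+2\|a\|^2+2\|\eta Y_tZ_t\|^2 .
\end{align*}
This telescopes within each epoch. Summing over the phase and using \eqref{eq:increments} and \eqref{eq:error},
\begin{equation}\label{eq:player}
\eta\sum_t\omega_tf_t(y_t)\le\eta\sum_{k\le n}s_k-2S_n+c\eps R^2 .
\end{equation}

\medskip\noindent\textbf{Step 5: the comparator's loss.}
Let $x^\circ$ minimize $\bar J_n$ over $\R^d$. The ellipsoid $\{x:\|x-\mu_{n+1}\|_{P_{n+1}}\le R/8\}$ lies in $F_n$, because $\|z_n(x)\|\le\sqrt2R/8+1\le R/4$ on it. On its boundary, \eqref{eq:error} gives
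\[
\bar J_n\ge\bar J_n(\mu_{n+1})+R^2/128-2\eps R^2>\bar J_n(\mu_{n+1}).
\]
Since $\bar J_n$ is convex, $x^\circ$ lies inside the ellipsoid. Using \eqref{eq:error} again, together with \eqref{eq:ftrl},
\begin{equation}\label{eq:xcirc}
x^\circ\in F_n,\qquad \|x^\circ-\mu_{n+1}\|_{P_{n+1}}^2\le4\eps R^2,\qquad \bar J_n(x^\circ)\ge-S_n-\eps R^2 .
\end{equation}

Fix $u\in\K$. Apply Lemma~\ref{lem:minorant} to each $e_k$ with $b=\lambda z_k(x^\circ)$, whose norm is at most $\lambda R=L^{-1/2}$. After multiplication by $\eta$, the trace terms sum to at most $3dL/(2\lambda)\le c\eps R^2$, by \eqref{eq:trace}. The exponential terms sum to at most $85T\exp(-L/8)\le1$. Replacing $\sum_ke_k(u)$ by $\sum_th_t(u)$ costs at most $\eta v\le\eps R^2$. Hence
\[
\eta\sum_th_t(u)\ge\eta\sum_{k\le n}s_k+\sum_{k\le n}\ip{\bar a_k+\bar M_kz_k(x^\circ)}{z_k(u)}-c\eps R^2 .
\]
Write $z_k(u)=z_k(x^\circ)+P_k^{1/2}(u-x^\circ)$. The last sum then equals
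\[
\big(\bar J_n(x^\circ)+\bar\Phi_n(x^\circ)-p\|x^\circ\|^2\big)+\ip{\nabla\bar J_n(x^\circ)-px^\circ}{u-x^\circ}.
\]
Since $\nabla\bar J_n(x^\circ)=0$, this is $\bar J_n(x^\circ)+\bar\Phi_n(x^\circ)-p\ip{x^\circ}u$. Also,
\[
p\ip{x^\circ}u\le\tfrac p4\|x^\circ\|^2+p\le\tfrac12\bar\Phi_n(x^\circ)+p .
\]
Combining these facts with \eqref{eq:player} and \eqref{eq:xcirc}, we obtain
\begin{equation}\label{eq:phase}
\eta\sum_t\big(\omega_tf_t(y_t)-h_t(u)\big)\le p-S_n-\tfrac12\bar\Phi_n(x^\circ)+c\eps R^2 .
\end{equation}

\medskip\noindent\textbf{Step 6: summing over phases.}
The right side of \eqref{eq:phase} is always at most $R^2$. Suppose that the phase ends in a restart, so that $S_n+\Phi_n(\mu_{n+1})\ge8p$. As $\bar\Phi_n$ is a nonnegative quadratic,
\[
\bar\Phi_n(\mu_{n+1})\le2\bar\Phi_n(x^\circ)+\|\mu_{n+1}-x^\circ\|_{\bar P_{n+1}}^2 .
\]
With \eqref{eq:error}, \eqref{eq:xcirc} and (i), this gives $\bar\Phi_n(x^\circ)\ge\frac12\Phi_n(\mu_{n+1})-c\eps R^2$. The right side of \eqref{eq:phase} is then at most
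\[
p-\tfrac14\big(S_n+\Phi_n(\mu_{n+1})\big)+c\eps R^2\le-p+c\eps R^2<0 .
\]
Every phase except possibly the last ends in a restart. This proves the proposition. \qed
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}

\begin{proof}
Each new run of copy $i$ at least doubles $w_i$, and $2\le w_i\le2T$. So each copy has at most $2m$ runs, and the parameters $w$ of these runs sum to at most $4T$. With probability at least $1-2m^2T^{-3}$, the conclusion of Proposition~\ref{prop:run} holds for all runs of all copies. The complementary event contributes $O(1)$ to the expected regret.

On this event, let $i$ be the least index with $2^i\ge V_N$. It exists because $V_N\le T$, and it satisfies $2^i\le2V_N+2$. The runs of copy $i$ partition the rounds. A run with parameter $w$ has
\[
\Lambda\Gamma=\Delta w+\Lambda2^i,
\]
and it received the bonus $\Delta w$ in its first round. Summing Proposition~\ref{prop:run} over these runs gives, for every $u\in\K$,
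\begin{equation}\label{eq:copy}
\sum_t\ell_{t,i}\le\sum_th_t(u)+2m\Lambda2^i\le\sum_tf_t(u)+C+4m\Lambda(V_N+1).
\end{equation}

We now compare the player with copy $i$. The product $q_{t,j}b_{t,j}$ equals $2\Delta$ when a run starts and is zero otherwise. There are at most $2m^2$ starts. Hence $|q_{t,j}\ell_{t,j}|\le1+2\Delta\le3\Delta$, and
\[
\sum_t\ip{q_t}{\ell_t}\ge\sum_tf_t(x_t)-4\Delta m^2,\qquad
\sum_{t,j}(q_{t,j}\ell_{t,j})^2\le2T+16\Delta^2m^2 .
\]
Let $q\in Q$ put mass $1/T$ on each $j\ne i$. Then
\[
\sum_t\ip q{\ell_t}\le\sum_t\ell_{t,i}+\frac mT\sum_{t,j}(\omega_{t,j}+b_{t,j})\le\sum_t\ell_{t,i}+\xi+4\Delta m^2,
\]
where $\xi=\frac mT\sum_{t,j}\omega_{t,j}$ is nonnegative and has mean $m^2$. By Lemma~\ref{lem:barrier}, the inequality $\Delta^2\ge T$, and \eqref{eq:copy},
\[
\Reg_T\le c\Delta m^2+\xi+C+4m\Lambda(V_N+1).
\]
Take expectations, and recall that $\Lambda=dL^{7/2}$ and $\Delta=\Lambda(\sqrt{dT}+C)$. \qed
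\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower}}\label{sec:lower}

We use the following cap bound \cite[Lemma~2.2]{ball}. If $\theta$ is uniform on the unit sphere of $\R^n$ and $x$ is fixed, then $\Pr(\ip\theta x>s\|x\|)\le\exp(-ns^2/2)$ for $0\le s<1$. In both parts the losses are random and independent of the player, so it suffices to bound the average regret.

\begin{proof}[of (a)]
Let $n=\lfloor d/2\rfloor$ and $\tau=\lfloor T/3\rfloor$. Write $x=(x',x'')$ with $x',x''\in\R^n$, ignoring a spare coordinate. Draw independent uniform unit vectors $\theta',\theta''\in\R^n$, and define the affine functions
\[
U(x)=\ip{\theta'}{x'}-\ip{\theta''}{x''}-\tfrac15,\qquad W(x)=\tfrac25-\ip{\theta'}{x'} .
\]
In three consecutive stages of $\tau$ rounds each, use the losses
\[
\tfrac12U_+,\qquad \tfrac12W_+,\qquad \tfrac12\min\big\{0,\max\{-\tfrac15,U,W\}\big\}.
\]
Any remaining rounds have zero loss. All these losses are $1$-Lipschitz and take values in $[-1,1]$.

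The prefix sums in the first two stages are convex. Checking the signs of $U$ and $W$ gives
\[
U_++W_++\min\big\{0,\max\{-\tfrac15,U,W\}\big\}=\max\{-\tfrac15,U,W,U+W\}.
\]
So the sum of all three stages is convex. A prefix sum in the third stage is a convex combination of that sum and the sum of the first two stages, so it is convex too.

The point $(\theta',\theta'')/\sqrt2$ has total loss $-\tau/10$, and no sequence of actions has less. Consider a reference game whose feedback is $\frac12W_+$ in the second stage and zero otherwise. In that game, all actions are independent of $\theta''$, and the actions of the first stage are also independent of $\theta'$. The real game can first deviate from it only in one of two ways.
\begin{itemize}
\item In the first stage, $U(x_t)>0$. Then $\ip{\theta'}{x_t'}>\frac1{10}$ or $-\ip{\theta''}{x_t''}>\frac1{10}$.
\item In the third stage, $U(x_t)<0$ and $W(x_t)<0$. Then $\ip{\theta''}{x_t''}>\frac15$.
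\end{itemize}
The probability of a deviation is at most $3\tau\exp(-n/200)\le\frac12$. Without one, the player's total loss is nonnegative. Therefore $\E\Reg_T\ge\tau/20\ge T/100$. \qed
\end{proof}

\begin{proof}[of (b)]
Let $s^2=4\ln T/d\le\frac14$, $r=\sqrt{1+s^2}$ and $\alpha=v/(4s^4T)\le\frac15$. For a uniform unit vector $\theta\in\R^d$, put
\[
\psi(x)=\|x\|^2-\big(r-\|x-\theta\|\big)_+^2=\sup_{\|y-\theta\|\ge r}\big(2\ip yx-\|y\|^2\big).
\]
This function is convex, and it is $5$-Lipschitz on $\K$. Since $\|x\|\ge\big|1-\|x-\theta\|\big|$, we have $\psi\ge1-r^2=-s^2$, with equality at $\theta$.

Call $x$ \emph{typical} if $\ip\theta x\le s\|x\|$. A typical point has $\|x-\theta\|^2\ge1-s^2$, so
\[
0\le\|x\|^2-\psi(x)\le\big(r-\sqrt{1-s^2}\big)^2\le4s^4 .
\]
In every round, let $h_t(x)=\alpha\|x\|^2$ at typical points and $h_t(x)=\alpha\psi(x)$ elsewhere. Then $V_N\le\sum_t\delta(\{t\})\le4\alpha s^4T=v$. The point $\theta$ minimizes $h_t$, with value $-\alpha s^2$.

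In a reference game with loss $\alpha\|x\|^2$, each action is atypical with probability at most $T^{-2}$. So, with probability at least $\frac12$, the real game agrees with it throughout and the player's loss is nonnegative. Hence $\E\Reg_T\ge\alpha s^2T/2=dv/(32\ln T)$. \qed
\end{proof}

\section{Conclusion}

The best known regret rate for convex bandits on the ball survives when convexity holds only approximately, and only for sums over windows of time. Non-convexity enters additively, through $\Ot(d^2)$ window defects, and the player need not know it. Convexity of prefix sums alone does not help before the horizon is exponential in $d$.

Two questions remain. In terms of the single-window defect $V_1$, our upper bound has coefficient $\Ot(d^3)$, while our lower bound gives only about $d$. We do not know the right power. It is also open whether the same bound holds on general convex bodies without the Lipschitz condition in the definition of the defect.

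\begin{thebibliography}{99}

\bibitem{corral} Agarwal, A., Luo, H., Neyshabur, B., Schapire, R.E.: Corralling a band of bandit algorithms. In: COLT (2017)

\bibitem{bjlr} Bakhtiari, A., Jamieson, K., Lattimore, T., Ratliff, L.: Adversarial bandit convex optimization with $d^{3/2}\sqrt n$ regret. arXiv:2611.33531 (2026)

\bibitem{bls} Bakhtiari, A., Lattimore, T., Szepesv\'ari, C.: Thompson sampling for bandit convex optimisation. In: COLT (2025)

\bibitem{ball} Ball, K.: An elementary introduction to modern convex geometry. In: Flavors of Geometry. Cambridge University Press (1997)

\bibitem{belloni} Belloni, A., Liang, T., Narayanan, H., Rakhlin, A.: Escaping the local minima via simulated annealing: optimization of approximately convex functions. In: COLT (2015)

\bibitem{kernel} Bubeck, S., Eldan, R., Lee, Y.T.: Kernel-based methods for bandit convex optimization. J. ACM \textbf{68}(4) (2021)

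\bibitem{cht} Cheng, Z., Hatano, K., Takimoto, E.: Adversarial bandit optimization with globally bounded perturbations to convex losses. arXiv:2606.19891 (2026)

\bibitem{chtlin} Cheng, Z., Hatano, K., Takimoto, E.: Adversarial bandit optimization with globally bounded perturbations to linear losses. arXiv:2603.26066 (2026)

\bibitem{digu} Di, Q., Gu, Q.: Nearly minimax optimal regret for adversarial linear bandits with strong corruptions. arXiv:2610.38243 (2026)

\bibitem{fkm} Flaxman, A.D., Kalai, A.T., McMahan, H.B.: Online convex optimization in the bandit setting: gradient descent without a gradient. In: SODA (2005)

\bibitem{fokkema} Fokkema, H., van der Hoeven, D., Lattimore, T., Mayo, J.J.: Online Newton method for bandit convex optimisation. In: COLT (2024)

\bibitem{foster} Foster, D.J., Gentile, C., Mohri, M., Zimmert, J.: Adapting to misspecification in contextual bandits. In: NeurIPS (2020)

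\bibitem{garber} Garber, D., Korcia, G., Levy, K.Y.: Online convex optimization in the random order model. In: ICML (2020)

\bibitem{hzzg} He, J., Zhou, D., Zhang, T., Gu, Q.: Nearly optimal algorithms for linear contextual bandits with adversarial corruptions. In: NeurIPS (2022)

\bibitem{hezhang} He, L., Zhang, L.: Efficient algorithms for bandit convex optimization on general convex bodies. arXiv:2612.04942 (2026)

\bibitem{lattimore} Lattimore, T.: Improved regret for zeroth-order adversarial bandit convex optimisation. Math. Stat. Learn. \textbf{2}(3), 311--334 (2020)

\bibitem{mt0} mt0-svg: Optimal regret for adversarial bandit convex optimisation in polynomial time. Zenodo, doi:10.5281/zenodo.24115413 (2026), as reported in \cite{hezhang}

\bibitem{rh} Rajaraman, N., Han, Y.: The price of hidden curvature: improved lower bounds for bandit convex optimization. arXiv:2607.18652 (2026)

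\bibitem{risteski} Risteski, A., Li, Y.: Algorithms and matching lower bounds for approximately-convex optimization. In: NeurIPS (2016)

\bibitem{saha} Saha, A., Tewari, A.: Improved regret guarantees for online smooth convex optimization with bandit feedback. In: AISTATS (2011)

\bibitem{sherman} Sherman, U., Koren, T., Mansour, Y.: Optimal rates for random order online optimization. In: NeurIPS (2021)

\bibitem{vershynin} Vershynin, R.: High-Dimensional Probability. Cambridge University Press (2018)

\end{thebibliography}

\appendix
\section{Proofs of Technical Lemmas}

Since $\E\exp(\|G\|^2/4)=2^{d/2}$, Markov's inequality gives $\Pr(\|G\|^2>dL)\le2\exp(-L/4)$.

\subsection{Proof of Lemma~\ref{lem:lift}}
\begin{proof}
Let $\psi$ attain the minimum in the definition of $\delta(I)$. Replacing $\psi$ by $\max\{\psi,-|I|\}$ does not increase its distance from $\sum_{t\in I}h_t$. So we may assume $-|I|\le\psi\le2|I|$. Define
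\[
e(x)=\pi(x)\,\psi\big(x/\pi(x)\big)+2|I|\big(\pi(x)-1\big).
\]
Then $e=\psi$ on $\K$.

On $\K$, the function $\psi$ is the supremum of its supporting affine functions $\ip\gamma y+b$ at interior points. These satisfy $\|\gamma\|\le|I|$ and $-2|I|\le b\le\psi(0)\le2|I|$. Hence
\[
e(x)=\sup_{\gamma,b}\big\{\ip\gamma x+(b+2|I|)\pi(x)\big\}-2|I| .
\]
The function $\pi$ is convex and $1$-Lipschitz, and its coefficient lies in $[0,4|I|]$. So $e$ is convex and $5|I|$-Lipschitz.

Comparing the definitions of $e$ and $h_t^\uparrow$ gives, for all $x$,
\[
\Big|e(x)-\sum_{t\in I}h_t^\uparrow(x)\Big|\le20\,\delta(I)+4|I|\,(\|x\|-20)_+ .
\]
For large $A$ we have $\|P^{-1/2}\|\le64\sqrt2/R\le(dL)^{-1/2}$. Therefore
\[
(\|X\|-20)_+\le\|G\|\,\mathbf 1\{\|G\|^2>dL\}.
\]
By Cauchy--Schwarz, the right side has second moment at most $3d\exp(-L/8)$. This is at most $(4T)^{-2}$, since $d\le T$ and $A$ is large. \qed
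\end{proof}

\subsection{Proof of Lemma~\ref{lem:minorant}}
\begin{proof}
Let $F(z)=e(\mu+P^{-1/2}z)$. It is differentiable almost everywhere, and Gaussian integration by parts gives
\[
g=\E\nabla F(G),\qquad H=\E[\nabla F(G)G^\top].
\]
The matrix $H$ is the Hessian at $0$ of the convex function $y\mapsto\E F(y+G)$, so $H\succeq0$. Also $P^{1/2}HP^{1/2}=\E[\nabla e(X)G^\top]P^{1/2}$, which has norm at most $B\|P\|^{1/2}$.

By convexity, $D=F(0)-F(G)+\ip{\nabla F(G)}G$ is nonnegative. By Jensen's inequality, $\E D=F(0)-s+\tr H\le\tr H$. With $y=P^{1/2}(u-\mu)$, convexity also gives
\[
e(u)=F(y)\ge F(0)-D+\ip{\nabla F(G)}y .
\]
Multiply by $\phi=1+\clip\ip bG$, which lies in $[\frac12,\frac32]$ and has mean $1$. Taking expectations,
\[
e(u)\ge F(0)-\tfrac32\E D+\E\big[\phi\ip{\nabla F(G)}y\big]\ge s-\tfrac32\tr H+\E\big[\phi\ip{\nabla F(G)}y\big].
\]
With $1+\ip bG$ in place of $\phi$, the last expectation would equal $\ip{g+Hb}y$. The error from this replacement is at most $B\|u-\mu\|\exp(-L/8)$. Indeed, $|\ip{\nabla F(G)}y|=|\ip{\nabla e(X)}{u-\mu}|\le B\|u-\mu\|$, and $\E(|\ip bG|-\frac12)_+\le\exp(-L/8)$ when $\|b\|^2\le1/L$. \qed
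\end{proof}

\subsection{Proof of Lemma~\ref{lem:conc}}
\begin{proof}
Let $Y_t^\circ$ be defined like $Y_t$, with $h_t$ in place of $f_t$. The weight $\omega_t$ has conditional mean $1$, and the denominator in $Y_t^\circ$ is the density of $Z_t$ relative to $G$. So the conditional mean of $Y_t^\circ\kappa_t(Z_t)$ is the Gaussian average in the statement.

Put $\chi_t=\ip{Z_t}{b_t}^2$. Since $Z_t=\pm G$, the conditional mean of $\exp(\chi_t/4)$ is at most $\sqrt2$. Moreover, $|Y_t^\circ\kappa_t(Z_t)|\le120wR(1+\chi_t)$. The centered terms $\zeta_t$ are therefore conditionally subexponential. By \cite[Proposition~2.7.1]{vershynin}, the conditional mean of $\exp(s\zeta_t)$ is at most $\exp(cs^2w^2R^2)$ for $|s|\le1/(cwR)$. Iterating this bound and applying Markov's inequality gives
\[
\Big|\sum_{t=t_0}^{t_1}\zeta_t\Big|\le cwR\big(\sqrt{TdL}+dL\big)
\]
with probability at least $1-2\exp(-dL)$.

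It remains to account for the perturbations. Let $\bar\sigma_t=\sup_x|\sigma_t(x)|$, so that $\bar\sigma_t\le2$ and $\sum_t\bar\sigma_t\le C$. We have $|Y_t-Y_t^\circ|\le40w\bar\sigma_t$, and hence
\[
\sum_t|Y_t-Y_t^\circ|\,|\kappa_t(Z_t)|\le40wR\Big(C(1+4\ln T)+2\sum_t(\chi_t-4\ln T)_+\Big).
\]
The conditional mean of $\exp((\chi_t-4\ln T)_+/4)$ is at most $1+\sqrt2/T$. So the last sum is at most $4(dL+2)$ with probability at least $1-\exp(-dL)$. Adding the two bounds and using $d\le T$ proves the lemma. \qed
\end{proof}

\subsection{Proof of Lemma~\ref{lem:barrier}}
\begin{proof}
Let $D(q,q')=6\Delta\sum_i(q_i/q_i'-1-\ln(q_i/q_i'))$, the Bregman divergence of the scaled log-barrier. First-order optimality of $q_{t+1}$ gives
\[
\ip{q_t-q}{\ell_t}\le D(q,q_t)-D(q,q_{t+1})+\ip{q_t-q_{t+1}}{\ell_t}-D(q_{t+1},q_t).
\]
Put $s_i=q_{t,i}\ell_{t,i}/(6\Delta)\in[-\frac12,\frac12]$. Maximize the last two terms over each ratio $r=q_{t+1,i}/q_{t,i}>0$ separately. Their total is at most
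\[
6\Delta\sum_i\sup_{r>0}\big\{s_i(1-r)-(r-1-\ln r)\big\}=6\Delta\sum_i\big(s_i-\ln(1+s_i)\big)\le6\Delta\sum_is_i^2 .
\]
Sum over $t$ and use $D(q,q_1)=6\Delta\sum_i\ln\frac1{mq_i}\le6\Delta m\ln T$. \qed
\end{proof}

\end{document}
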